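# A cube-root barrier for Metropolis-adjusted Dirichlet sequences with prespecified kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how much smoothing a Metropolis adjustment can deliver in predictive inference for count data. We study Metropolis-adjusted Dirichlet (MAD) sequences based on $n$ iid observations. The weights, initial distribution and time-varying base kernels are arbitrary, provided they are specified before seeing the data. Over two known Poisson laws with a large standard deviation of about $N$, every such rule has worst-case total variation risk at least of order $\{(N\wedge n)^{1/3}/n\}^{1/2}$. For Hölder classes of smoothness $s\in(1,2]$, bounded away from zero on a grid of $N$ points, we determine the best achievable risk up to a factor $(\log n)^2$. When $N\ge n$, no such rule improves on the rate of a histogram, whereas a rejection-free kernel recovers the minimax rate up to logarithms. With $d$ independent binary variables, a small worst-case risk requires $2^{d-o(d)}$ observations.

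## 1 Introduction

When a count variable spreads over many values, a good estimate of its distribution must share information among neighbours. The Dirichlet process (DP) does not do so. Mixtures of rounded Gaussian kernels do (Canale and Dunson, 2011), and related mixtures are rate-optimal up to logarithms (Norets and Pelenis, 2022), but fitting them requires posterior simulation. Agnoletto et al. (2025) proposed the closed-form alternative
$$p_i=(1-w_i)\,p_{i-1}+w_i\,k_i(Y_i,\cdot),\tag{1}$$
where $k_i$ is a Metropolis–Hastings kernel with target $p_{i-1}$, built from a base kernel chosen by the user. The resulting MAD sequence is conditionally identically distributed (CID), so $p_n$ is the mean of a martingale posterior (Fong et al., 2023).

The freedom in (1) is considerable, and one might expect a good base kernel to match any smoother. In this paper we show that this is false when the tuning is fixed in advance. For distributions spread over about $N$ points in $d$ dimensions, the adjustment forces a worst-case risk of order at least
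$$b_n=\left\{\frac{(N\wedge n)^{d/(d+2)}}{n}\right\}^{1/2}.\tag{2}$$
The DP has risk at most of order $(N/n)^{1/2}$. For univariate counts with $N\le n$, a MAD rule can therefore reduce the effective number of parameters from $N$ to no fewer than about $N^{1/3}$, however smooth the truth is.

The limit theorems of Agnoletto et al. (2025) hold under the law of the sequence itself, and their evidence for the gain from smoothing is numerical. Frazier and Wang (2026) study frequentist concentration and calibration of predictive posteriors for functionals. Minimax rates for smooth distributions with growing support are due to Hall and Titterington (1987) and Norets and Pelenis (2022). Those bounds apply to all estimators and can be polynomially smaller than (2). Closest to our argument are two facts about Markov chains: rejection measures the distance of a proposal from reversibility (Billera and Diaconis, 2001), and it leaves an atom that obstructs convergence in total variation (Brown and Jones, 2022). We are not aware of an earlier risk lower bound that exploits these facts in a predictive recursion.

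Our results have three implications. First, the barrier is unrelated to the complexity of the model, since it holds for two known Poisson laws. Second, it is sharp: on Hölder classes with $1<s\le2$ that are bounded away from zero, the best MAD risk is the larger of (2) and the minimax rate, up to logarithms. A rejection-free kernel removes the excess. Third, the curse of dimensionality anticipated by Agnoletto et al. (2025) is already present for independent binary variables, with the same exponent as for the DP.

## 2 Lower bounds for Metropolis-adjusted Dirichlet sequences

Let $\mathcal Y$ be countable. For a Markov kernel $k$, we write $k(x,y)$ for the probability of moving from $x$ to $y$, and set $(fk)(y)=\sum_xf(x)k(x,y)$ and $(k\psi)(x)=\sum_yk(x,y)\psi(y)$. The $\ell^1$ norm is $\|\cdot\|$, and $f(U)=\sum_{y\in U}f(y)$.

**Definition 1.** Fix a strictly positive probability mass function $p_0$, weights $w_i\in(0,1)$ and base kernels $q_i$, all nonrandom. An *accept–reject rule* is a recursion (1) in which each Markov kernel $k_i$ is a function of $Y_{1:i-1}$ satisfying
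$$p_{i-1}(x)k_i(x,y)=p_{i-1}(y)k_i(y,x),\qquad k_i(x,y)\le q_i(x,y),\qquad y\ne x.\tag{3}$$
It is a *MAD rule* if $k_i(x,y)=\min\{q_i(x,y),\,p_{i-1}(y)q_i(y,x)/p_{i-1}(x)\}$ for $y\ne x$. The risk is $R_n(f)=\mathbb E\|p_n-f\|$, where $Y_1,\dots,Y_n$ are iid from $f$.

The original construction has $q_i=k_*$ for all $i$. We allow the tuning to depend on $i$, on $n$ and on the set of candidate distributions. By Jensen's inequality, lower bounds on $R_n$ also apply to the expected posterior distance from $f$.

### 2.1 The cost of rejection

**Theorem 1.** *Let $d\ge1$, $\delta\in(0,1]$ and $A\ge1$. There are $c,N_0>0$, depending only on $(d,\delta,A)$, with the following property. Let $N\ge N_0$, let $f_0,\dots,f_d$ be probability mass functions with common support $\mathcal X\subseteq\mathcal Y$, and put $\ell=(\log(f_j/f_0))_{j=1}^d$. Assume that*

*(i) $\|f_0-f_1\|\ge\delta$ and $\sum_y\min_jf_j(y)\ge\delta$;*

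*(ii) $f_j(y)\le A/N$ for all $j$ and $y$;*

*(iii) $f_0\{y\in\mathcal X:|\ell(y)-\ell(x)|_\infty\le z\}\le A(z^d+1/N)$ for all $x\in\mathcal X$ and $z>0$.*

*Then every accept–reject rule satisfies $\max_jR_n(f_j)\ge c\,b_n$ for all $n\ge1$.*

Condition (iii) says that the likelihood ratios act as $d$ coordinates on the sample space. To see the mechanism, suppose that the base kernel moves these coordinates by about $h$. It cannot be reversible for all the $f_j$, so under one of them a fraction $h$ of the mass is rejected and stays on the observed point. This contributes an error $h\min\{1,(N/n)^{1/2}\}$, while the accepted mass fluctuates by $(nh^d)^{-1/2}$. Balancing the two gives (2). The proof, in Appendix A, must also exclude that the feedback through $p_{i-1}$ cancels either error.

**Remark 1.** Agnoletto et al. (2025) average $p_n$ over permutations of the data. Let $\bar p$ be such an average, with permutations drawn independently of the data. If $w_i=(\alpha+i)^{-1}$, $q_i=q$ and $N\ge Cn^{(d+3)/(d+2)}$ for a large $C$, then Theorem 1 also holds for $\bar p$, with a smaller $c$.

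Indeed, let $O$ be the set of observed values and $\hat p=\{\alpha p_0+\sum_iq(Y_i,\cdot)\}/(\alpha+n)$. By (3), $\|p_n-\hat p\|\le2p_n(O)$ and $\|\bar p-\hat p\|\le2\bar p(O)$. Moreover, $\mathbb Ep_n(O)=\mathbb E\bar p(O)\le\mathbb E\|\bar p-f_j\|+nA/N$. Hence $R_n(f_j)\le5\,\mathbb E\|\bar p-f_j\|+4nA/N$.

### 2.2 A univariate example

**Corollary 1.** *There are absolute constants $c,\mu_0>0$ such that, for $\mu\ge\mu_0$ and $n\ge1$, every accept–reject rule has risk at least $c\,(\sqrt\mu\wedge n)^{1/6}n^{-1/2}$ at one of $\mathrm{Poisson}(\mu)$ and $\mathrm{Poisson}(\mu+\sqrt\mu)$.*

For $\mu\ge n^2$ the bound is $cn^{-1/3}$. By comparison, the Bayesian predictive under a uniform prior on the two laws has risk at most $e^{-n/12}$. That rule is exchangeable, so the CID property is not responsible for the loss.

## 3 Sharp rates for multivariate data

Let $\mathcal Y=\{0,\dots,L-1\}^d$ with $L\ge2$, and let $N=L^d$. Fix $s\in(1,2]$ and $B\ge2$. The class $\mathcal F_s$ consists of the probability mass functions $f(y)=\phi(y/L)/N$, where $\phi:[0,1]^d\to[1/B,B]$ satisfies $|\nabla\phi|\le B$ and $|\nabla\phi(u)-\nabla\phi(u')|\le B|u-u'|^{s-1}$. The minimax risk over $\mathcal F_s$ has the familiar order
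$$a_n=\min\{(N/n)^{1/2},\,n^{-s/(2s+d)}\}.$$

**Theorem 2.** *There are $c,C>0$, depending only on $(d,s,B)$, such that for all $L\ge2$ and $n\ge10$,*
$$c\max(a_n,b_n)\le\inf\sup_{f\in\mathcal F_s}R_n(f)\le C(\log n)^2\max(a_n,b_n).$$
*The infimum is over either the MAD rules or the accept–reject rules of Definition 1. The logarithmic factor can be omitted if $N\ge n$ or $N\le n^{d/(2s+d)}$.*

Thus, for $N\asymp n^\gamma$, MAD rules are minimax up to logarithms exactly when $\gamma\le(d+2)/(2s+d)$. For $d=1$ and $s=2$ there are four regimes.

| Support size | Minimax risk | Best MAD risk, up to logarithms |
|---|---|---|
| $N\le n^{1/5}$ | $(N/n)^{1/2}$ | $(N/n)^{1/2}$ |
| $n^{1/5}\le N\le n^{3/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $n^{3/5}\le N\le n$ | $n^{-2/5}$ | $N^{1/6}n^{-1/2}$ |
| $N\ge n$ | $n^{-2/5}$ | $n^{-1/3}$ |

For $N\ge n$ the best rate is attained by a Dirichlet histogram, which is an exchangeable sequence of the kind studied by Berti et al. (2023). In that regime, giving up exchangeability does not improve the rate of a MAD rule. The bound $b_n$ is proved using affine $\phi$, so further smoothness does not help either.

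### 3.1 A base kernel attaining the bound

Consider the continuous-time chain on $\{0,\dots,L-1\}$ that crosses the edge $\{x,x+1\}$ at rate $(x+1)(L-1-x)$ in either direction. For $h\in(0,1]$, let $q_h$ be the transition matrix at time $h^2$ of $d$ independent copies. It plays the role of a rounded Gaussian kernel whose bandwidth shrinks near the boundary. For $n\ge10$, we take
$$p_0\ \text{uniform},\qquad (\log n)/n\le w_i\le2(\log n)/n\quad(i\le n).\tag{4}$$
For large $n$, this includes $w_i=(\alpha+i)^{-3/4}$ with $\alpha=\{n/(2\log n)\}^{4/3}$.

**Proposition 1.** *Assume (4) and $N\le n/(\log n)^4$. The MAD rule with base kernel $q_h$ satisfies, with $C=C(d,s,B)$,*
$$\sup_{f\in\mathcal F_s}R_n(f)\le C\Big\{h^s+\log n\,\sqrt{(h^{-d}+Nh^2)/n}\Big\}.$$

The term $Nh^2$ comes from the rejected mass. To remove it, consider the two-step Gibbs kernel
$$k_i(x,y)=\sum_zq_h(x,z)\,\frac{q_h(z,y)\,p_{i-1}(y)}{(q_hp_{i-1})(z)}.\tag{5}$$
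This is the update of Newton (2002), averaged over an artificial noisy observation $z$. It is reversible for $p_{i-1}$, so the sequence remains CID. Only the inequality in (3) is given up.

**Proposition 2.** *Assume (4). For every $N$, recursion (1) with kernel (5) satisfies, with $C=C(d,s,B)$,*
$$\sup_{f\in\mathcal F_s}R_n(f)\le C\Big\{h^s+(\log n)^2\sqrt{h^{-d}/n}\Big\}.$$

Taking $h=n^{-1/(2s+d)}$ gives the minimax rate within a factor $(\log n)^2$ whenever $N\ge n^{d/(2s+d)}$. For smaller $N$, the DP is already rate-optimal.

### 3.2 Binary vectors

Let $\mathcal B_d$ be the set of laws of $d$ independent Bernoulli variables with success probabilities in $[1/4,3/4]$.

**Theorem 3.** *There are absolute constants $\epsilon_0,C,d_0>0$ such that, for $d\ge d_0$, an accept–reject rule can satisfy $\sup_{f\in\mathcal B_d}R_n(f)\le\epsilon_0$ only if*
$$\log_2n\ge d-Cd^{2/3}\log d.$$

The leading term is exact, because the DP reaches any fixed accuracy with $O(2^d)$ observations. Estimating each margin separately needs only $O(d)$.

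## 4 Discussion

A Metropolis adjustment makes any base kernel compatible with the martingale condition by returning mass to the observed point. We have quantified the statistical cost of this step. On the classes $\mathcal F_s$ it is at most logarithmic for moderate supports, and polynomial for large ones.

The lower bounds require prespecified tuning. Some restriction of this kind is necessary, since otherwise $p_0$ could be any estimator. We have not covered the selection of a bandwidth by prequential likelihood, nor permutation averaging beyond Remark 1. Also open are the exact logarithmic factors and the best MAD rate for $s>2$ when $N<n^{(d+2)/(d+4)}$.

## A Proofs

### A.1 Preliminary results

Fix an accept–reject rule and $n$. Let $\Pi_i=\prod_{j=i+1}^n(1-w_j)$ and $v_i=w_i\Pi_i=\Pi_i-\Pi_{i-1}$. For $0\le j\le n$,
$$p_n=\Pi_jp_j+\sum_{i>j}v_ik_i(Y_i,\cdot).\tag{6}$$
Write $e_i=p_i-f$. By (3), $p_{i-1}k_i=p_{i-1}$. The first lemma limits how fast errors can be forgotten.

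**Lemma A.1.** *For $0\le i\le n$, $\Pi_i\,\mathbb E\|e_i\|\le R_n(f)$.*

*Proof.* We have $\mathbb E(e_i\mid Y_{1:i-1})=e_{i-1}-w_ie_{i-1}k_i$, whose norm is at least $(1-w_i)\|e_{i-1}\|$. Apply Jensen's inequality and iterate. ∎

For $\eta\in(0,1)$, let $i_0=\min\{i\ge0:\Pi_i\ge\eta\}$ and $W=1-\Pi_{i_0}=\sum_{i>i_0}v_i$. Neither quantity depends on $f$.

**Lemma A.2.** *Suppose that $\|f-g\|\ge\delta$ and $\sum_y\min\{f(y),g(y)\}\ge\delta$, and let $\eta=\delta^2/20$. If $R_n(f)$, $R_n(g)$, $\max f$ and $\max g$ are at most $\eta^2$, then $W\ge\eta$.*

*Proof.* Lemma A.1 gives $\Pi_0\delta\le2\eta^2$, so $\Pi_0<\eta$ and $i_0\ge1$. Suppose that $W<\eta$. Then $v_{i_0}>1-2\eta$, and (3) and (6) give
$$\sum_y\{f(y)-q_{i_0}(Y_{i_0},y)\}_+\le\|p_n-f\|+2\eta+\max f.$$
Taking expectations, $\sum_xf(x)\|f-q_{i_0}(x,\cdot)\|\le8\eta$. The same holds for $g$. By the triangle inequality,
$$\delta^2\le\sum_x\min\{f(x),g(x)\}\,\|f-g\|\le16\eta,$$
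a contradiction. ∎

The next inequality is a relative of the weak-type square function bound of Burkholder (1966).

**Lemma A.3.** *Let $(M_i)_{i\le n}$ be a real martingale started at zero, with increments $\Delta_i$. For $\tau>0$, $\lambda\in(0,1]$ and arbitrary events $E_i$,*
$$\lambda\sum_i\mathbb E\big[|\Delta_i|\,;\,E_i,\ |M_{i-1}|\le\tau\big]\le2\,\mathbb E|M_n|+\frac{\lambda^2\tau}{2}\sum_i\mathbb P(E_i).$$

*Proof.* Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''=\tau^{-1}\mathbf 1_{[-2\tau,2\tau]}$, so that $0\le\Phi(z)\le2|z|$. The remainder $\Phi(z+\Delta)-\Phi(z)-\Phi'(z)\Delta$ is nonnegative. For $|z|\le\tau$, it is at least
$$\tau^{-1}\int_0^{\lambda\tau}(|\Delta|-r)_+\,dr\ge\lambda|\Delta|-\lambda^2\tau/2.$$
The expected remainders along the martingale sum to $\mathbb E\Phi(M_n)$. ∎

Assume now that $W\ge\eta$. Independently of the data, draw $J$ with $\mathbb P(J=i)=v_i/W$ for $i>i_0$, draw $X\sim f$ independently of $J$, and draw $X'\sim q_J(X,\cdot)$. Let $\mathbb Q_f$ be the law of $(J,X,X')$, and put
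$$H_f=\frac{f(X')\,q_J(X',X)}{f(X)\,q_J(X,X')}.$$
A *neighbourhood system* is a family of sets $U(x)\ni x$ such that $y\in U(x)$ if and only if $x\in U(y)$. The key lemma says that an accurate rule has base kernels that are both nearly reversible and widely spread.

**Lemma A.4.** *Let $\kappa\in(0,1)$ and $\epsilon>0$. Assume that $W\ge\eta$ and $R_n(f)\le\epsilon$. Put $t(V)=\epsilon\sqrt{1+nV}+V$ and $C_*=120/(\kappa\eta^2)$.*

*(a) If $\max f\le\beta$ and $0<z\le1$, then $\mathbb Q_f(|H_f-1|>z)\le2\kappa+C_*t(\beta)/z$.*

*(b) If a neighbourhood system has $f(U(x))\le V$ for all $x$, then $\mathbb Q_f\{X'\in U(X)\}\le2\kappa+C_*t(V)$.*

*Proof. Step 1: mass left near an observation is noise.* Let $\xi_i=k_i(Y_i,\cdot)-fk_i$, and consider the martingale $M_j=\sum_{i_0<i\le j}v_i\xi_i$. By (6),
$$M_n=e_n-\Pi_{i_0}e_{i_0}-\sum_{i>i_0}v_i(e_{i-1}-e_{i-1}k_i).$$
Lemma A.1 gives $\mathbb E\|e_{i-1}\|\le\epsilon/\eta$ for $i>i_0$. Hence $\mathbb E\|M_j\|\le\mathbb E\|M_n\|\le\bar\epsilon:=4\epsilon/\eta$. Set $\tau(y)=\bar\epsilon f(y)/\kappa$ and
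$$Z_i=\{y:f(y)=0\ \text{ or }\ |M_{i-1}(y)|>\tau(y)\}.$$
Since $f(Z_i)\le\kappa\|M_{i-1}\|/\bar\epsilon$, we have $\mathbb Ef(Z_i)\le\kappa$.

Take $U$ as in (b) and $\lambda=(1+nV)^{-1/2}$. For each $y$ with $f(y)>0$, apply Lemma A.3 to $M(y)$ with $\tau=\tau(y)$ and $E_i=\{y\in U(Y_i)\}$. Here $\mathbb P(E_i)=f(U(y))\le V$. Summing over $y$,
$$\lambda\sum_{i>i_0}v_i\,\mathbb E\sum_{y\in U(Y_i)\setminus Z_i}|\xi_i(y)|\le2\bar\epsilon+\frac{\lambda^2nV\bar\epsilon}{2\kappa}\le\frac{3\bar\epsilon}{\kappa}.$$
Also, $\mathbb E(fk_i)(U(Y_i))=\mathbb E\sum_y(fk_i)(y)f(U(y))\le V$. Since $(k_i,Z_i,Y_i)$ and $(k_i,Z_i,X)$ have the same law,
$$\mathbb E\,k_J\big(X,U(X)\setminus Z_J\big)\le C_0t(V),\qquad C_0=C_*/10.\tag{7}$$
The sets $Z_i$ do not depend on $U$.

*Step 2: passing to the base kernels.* By (3), $\|q_J(x,\cdot)-k_J(x,\cdot)\|\le2k_J(x,x)$. Applying (7) with $U(x)=\{x\}$ gives
$$\mathbb E\sum_{x\notin Z_J}f(x)\|q_J(x,\cdot)-k_J(x,\cdot)\|\le2C_0t(\beta).\tag{8}$$
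Let $Q(x,y)=f(x)q_J(x,y)$ and $S(x,y)=p_{J-1}(x)k_J(x,y)$. Since $\mathbb E\|e_{J-1}\|\le\epsilon/\eta\le C_0t(\beta)$,
$$\mathbb E\sum_{x\notin Z_J}\sum_y|Q(x,y)-S(x,y)|\le3C_0t(\beta).\tag{9}$$
The matrix $S$ is symmetric with marginal $p_{J-1}$. Therefore
$$\mathbb P(X\in Z_J\text{ or }X'\in Z_J)\le\kappa+3C_0t(\beta)+\mathbb Ep_{J-1}(Z_J)\le2\kappa+4C_0t(\beta).\tag{10}$$
The symmetry of $S$ and (9) also give
$$\mathbb E\big[|H_f-1|\,;\,X,X'\notin Z_J\big]\le\mathbb E\sum_{x,y\notin Z_J}|Q(y,x)-Q(x,y)|\le6C_0t(\beta).$$
Markov's inequality and (10) prove (a). For (b), take $\beta=V$ and add (7), (8) and (10). ∎

The last lemma concerns the kernel of Section 3.1. Call $\psi$ *regular* if $\psi(y)=\tilde\psi(y/L)$ for a function $\tilde\psi$ whose $C^s$ norm on $[0,1]^d$ is bounded in terms of $(d,s,B)$.

**Lemma A.5.** *The matrix $q=q_h$ is symmetric and positive definite. Moreover, for regular $\psi$ and with $C=C(d,s,B)$,*
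$$\sum_{x,y}q(x,y)^2\le Ch^{-d},\qquad\sum_yq(x,y)|y-x|^2\le CL^2h^2,\qquad|q\psi-\psi|\le Ch^s.$$

*Proof.* The one-dimensional generator is symmetric, so its exponential is symmetric and positive definite. The generator maps $x^j$ to $-j(j+1)x^j$ plus lower powers. Its eigenvalues are therefore $-j(j+1)$ for $0\le j<L$, and
$$\sum_{x,y}q(x,y)^2=\Big\{\sum_je^{-2h^2j(j+1)}\Big\}^d\le Ch^{-d}.$$
Each coordinate has drift $L-1-2x$ and jump rate at most $L^2/2$. Its displacement at time $h^2$ is thus a term bounded by $Lh^2$ plus a centred martingale with variance at most $L^2h^2/2$. This gives the second bound. A first-order Taylor expansion and Jensen's inequality give the third. ∎

### A.2 Proof of Theorem 1

Let $h=(N\wedge n)^{-1/(d+2)}\le1$. Then
$$nb_n^2=h^{-d}\le N,\qquad b_n\le h,\qquad nb_n^2/N\le h^2,\qquad 1/N\le N^{-2/3}h.$$
Suppose that all the risks are at most $\epsilon=cb_n$. Take $\eta=\delta^2/20$ and $\kappa=\delta/\{6(d+1)\}$. For small $c$ and large $N_0$, Lemma A.2 gives $W\ge\eta$.

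Choose $\zeta\in(0,1/4]$ with $C_*A(4\zeta)^d\le\kappa/2$. Put $z=\zeta h$ and $V=A\{(4z)^d+1/N\}\le2Ah^d$. Then
$$\frac{t(A/N)}{z}\le\frac{c\sqrt{1+A}+AN_0^{-2/3}}{\zeta},\qquad t(V)\le c\sqrt{1+2A}+A(4\zeta)^d+\frac A{N_0}.$$
For small $c$ and large $N_0$, both quantities are at most $\kappa/C_*$. Lemma A.4(a) then gives $\mathbb Q_{f_j}(|H_{f_j}-1|>z)\le3\kappa$ for every $j$.

Define the measure $\mathbb Q_\nu$ like $\mathbb Q_f$, with $\nu=\min_jf_j$ in place of $f$. It has mass at least $\delta$ and lies below every $\mathbb Q_{f_j}$. Hence the event that $|H_{f_j}-1|\le z$ for all $j$ has $\mathbb Q_{f_0}$-probability at least $\delta-3(d+1)\kappa=\delta/2$. On this event $X'\in\mathcal X$, and the base kernel cancels from the ratios:
$$|\ell_j(X')-\ell_j(X)|=|\log H_{f_j}-\log H_{f_0}|\le4z.$$
Let $U(x)=\{y\in\mathcal X:|\ell(y)-\ell(x)|_\infty\le4z\}$ for $x\in\mathcal X$, and $U(x)=\{x\}$ otherwise. We have shown that $\mathbb Q_{f_0}\{X'\in U(X)\}\ge\delta/2$. By (iii) and Lemma A.4(b), the same probability is at most $3\kappa\le\delta/4$, a contradiction. ∎

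### A.3 Proof of Corollary 1

Take $d=1$ and $N=\sqrt\mu\ge1$. The Hellinger affinity of the two laws is
$$\varrho=\exp\Big\{-\tfrac12\Big(\sqrt{\mu+\sqrt\mu}-\sqrt\mu\Big)^2\Big\}\in[e^{-1/8},e^{-1/12}].$$
The inequalities $\|f_0-f_1\|\ge2(1-\varrho)$ and $\sum\min(f_0,f_1)\ge\varrho^2/2$ give (i) with $\delta=1/10$. Both laws have point masses at most $1/N$. The function $\ell$ is affine with slope $\log(1+1/N)\ge1/(2N)$. Thus (ii) and (iii) hold with $A=4$, and Theorem 1 applies.

For the comparison in Section 2.2, the posterior probability of the wrong law is at most half the square root of its likelihood ratio. The Bayesian predictive therefore has risk at most $\varrho^n$. ∎

### A.4 Proof of Propositions 1 and 2

We track a Kullback–Leibler divergence, as Martin and Tokdar (2009) do for Newton's algorithm, but measure it from a moving target. A truncation avoids the need for a lower bound on $p_i$. Constants depend only on $(d,s,B)$.

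*Notation.* Write $q=q_h$ and $\langle\psi\rangle=N^{-1}\sum_y\psi(y)$. In this subsection all probability mass functions are multiplied by $N$, so that $p_0=1$ and $1/B\le f\le B$. Define
$$g=f-1,\qquad\pi_i=\prod_{j\le i}(1-w_j),\qquad m_i=f-\pi_ig,\qquad D_i=\langle m_i\log(m_i/p_i)\rangle.$$
Then $D_0=0$, $\langle g\rangle=0$ and $1/B\le m_i\le B$. Let $\tau_i=\max(\sqrt{\pi_{i-1}},1/\log n)/(2B)$. Since $w_i\sqrt{\pi_{i-1}}\le2(\sqrt{\pi_{i-1}}-\sqrt{\pi_i})$, condition (4) gives
$$\sum_{i\le n}w_i\Big(\tau_i+\frac{\pi_{i-1}}{\tau_i}\Big)\le C,\qquad\sum_{i\le n}w_i^2\le\frac{C(\log n)^2}n,\qquad\sum_{i\le n}\frac{w_i^2}{\tau_i^2}\le\frac{C(\log n)^4}n.\tag{11}$$

*Two properties of the kernels.* Both kernels are defined for any positive target $p$, normalized or not. Call the kernel $k_p$, and set $G_p(x,y)=Nk_p(x,y)/p(y)$. We claim that $G_p$ is symmetric and positive semidefinite, and that $G_{\max(p,\tau)}\le G_p$ entrywise for every constant $\tau>0$.

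For (5), this is clear from $G_p(x,y)=N\sum_zq(x,z)q(y,z)/(qp)(z)$. For the Metropolis kernel, let $\gamma_p(x,y)=\min\{1,p(y)/p(x)\}$ and $r_p(x)=\sum_yq(x,y)\{1-\gamma_p(x,y)\}$. Then
$$N^{-1}G_p(x,y)=q(x,y)\min\{1/p(x),1/p(y)\}+\mathbf 1(x=y)\,r_p(x)/p(x).\tag{12}$$
The minimum is a positive semidefinite kernel, so the Schur product theorem gives positivity; compare Baxendale (2005). Monotonicity follows from $\gamma_{\max(p,\tau)}\ge\gamma_p$.

*Pointwise bounds.* Fix $i$. Write $p,m,\pi,D$ for the quantities at time $i-1$, and $w,\tau$ for those at time $i$. Put
$$\tilde p=\max(p,\tau),\quad\omega=m-\tilde p,\quad u=\omega/\tilde p,\quad\rho=\min(1,|m-p|),\quad\Delta=m\log(m/p)-m+p.$$
Then $\langle\Delta\rangle=D$ and $\Delta\ge(\sqrt m-\sqrt p)^2\ge\rho^2/C$. On the set $\Lambda=\{p<1/(2B)\}$, which contains $\{p<\tau\}$, both $\rho$ and $\Delta$ exceed a positive constant. It follows that
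$$|\Lambda|\le CND,\quad\langle\tilde p\rangle-1\le C\tau D,\quad|u|\le\frac{C\rho}\tau,\quad\frac{\omega^2}{\tilde p}+\Big|\log\frac mp-u\Big|\le\frac{C\Delta}\tau.\tag{13}$$
For the last bound, when $p\ge\tau$ we use
$$|\log(1+u)-u|\le\frac{u^2}{1+u}=\frac{\omega^2}{mp}=(\sqrt m-\sqrt p)^2(m^{-1/2}+p^{-1/2})^2\le\frac{4\Delta}\tau.$$
When $p<\tau$, we use $0\le\log(m/p)\le1+\Delta/m$ and $|\omega|\le B$.

*One step of the recursion.* Let $G=G_{\tilde p}$, $G[\psi,\psi']=N^{-2}\sum_{x,y}\psi(x)G(x,y)\psi'(y)$ and $T=N^{-2}\sum_{x,y}G(x,y)^2$. By monotonicity, $p_i\ge p\,[1+w\{G(Y_i,\cdot)-1\}]$. Also $m_i=m+w\pi g$, so $\langle m_i\log(m_i/m)\rangle\le Cw^2$. Since $w\le1/2$ and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
$$\mathbb E(D_i\mid Y_{1:i-1})\le D+w\pi\langle g\log(m/p)\rangle-w\{G[f,m_i]-1\}+Cw^2(1+T).$$
Expand $G[f,m_i]=G[m,m]+\pi G[g,m]+w\pi G[f,g]$. Because $G[\psi,\tilde p]=\langle\psi\rangle$, the inequality $G[\omega,\omega]\ge0$ reads $G[m,m]\ge2-\langle\tilde p\rangle$. Moreover, $G[g,m]=\langle g\,k_{\tilde p}u\rangle$ and $|G[f,g]|\le C\sqrt T$. With $\Gamma=\langle g\,(u-k_{\tilde p}u)\rangle$, the bounds (13) yield
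$$\mathbb E(D_i\mid Y_{1:i-1})\le\{1+Cw(\tau+\pi/\tau)\}D+w\pi\Gamma+Cw^2(1+T).\tag{14}$$
It remains to bound $\Gamma$ and $T$.

*The Metropolis kernel.* We have
$$|\gamma_{\tilde p}(x,y)-\gamma_m(x,y)|\le C\{\rho(x)+\rho(y)\}.\tag{15}$$
This is trivial if either value of $\rho$ is at least $1/(2B)$. Otherwise $\tilde p=p\in[1/(2B),2B]$ at both points, and $\gamma$ is Lipschitz on that range. Now
$$\Gamma=N^{-1}\sum_{x,y}q(x,y)\,g(x)\,\gamma_{\tilde p}(x,y)\{u(x)-u(y)\}.$$
Since $q$ is doubly stochastic, (13) and (15) show that replacing $\gamma_{\tilde p}$ by $\gamma_m$ costs at most $CD/\tau$. By symmetry of $q$, the resulting sum is $\langle u\chi\rangle$, where
$$\chi(x)=\sum_yq(x,y)\min\{m(x),m(y)\}\{\psi(x)-\psi(y)\},\qquad\psi=g/m.$$
Both $m$ and $\psi$ are regular, uniformly in $i$. By Lemma A.5, replacing the minimum by $m(x)$ costs at most $Ch^2$, and so $|\chi|\le Ch^s$. Therefore
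$$\Gamma\le C(h^{2s}+D)/\tau.\tag{16}$$
Next, (15) and Lemma A.5 give $r_{\tilde p}\le C(h+\rho+q\rho)$. Using (12), and treating the points of $\Lambda$ separately,
$$T\le2\sum_x\tilde p(x)^{-2}\Big\{\sum_yq(x,y)^2+r_{\tilde p}(x)^2\Big\}\le C\big(h^{-d}+Nh^2+ND/\tau^2\big).$$
Insert these bounds in (14), take expectations and iterate. By (11) and $N\le n/(\log n)^4$, the product of the factors multiplying $\mathbb ED_{i-1}$ is bounded. Hence
$$\mathbb ED_n\le C\{h^{2s}+(\log n)^2(h^{-d}+Nh^2)/n\}.$$

*The Gibbs kernel.* Here $\Gamma=\langle g\omega/\tilde p\rangle-\langle(qg)(q\omega)/(q\tilde p)\rangle$. We use
$$\frac\omega{\tilde p}=\frac\omega m+\frac{\omega^2}{m\tilde p},\qquad\frac{q\omega}{q\tilde p}=\frac{q\omega}{qm}+\frac{(q\omega)^2}{(qm)(q\tilde p)},\qquad\frac{(q\omega)^2}{q\tilde p}\le q\Big(\frac{\omega^2}{\tilde p}\Big),$$
the last by the Cauchy–Schwarz inequality. Together with (13), these give
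$$\Gamma\le\Big\langle\omega\Big\{\frac gm-q\Big(\frac{qg}{qm}\Big)\Big\}\Big\rangle+\frac{CD}\tau.$$
Lemma A.5, applied to $g$, $m$ and $g/m$, bounds the term in braces by $Ch^s$ in absolute value. By Pinsker's inequality, $\langle|\omega|\rangle\le\langle|m-p|\rangle\le\sqrt{2D}$. Thus (16) holds again.

Further, $G\le Nq^2/\tau$ entrywise, where $q^2$ is the matrix square. The eigenvalues of $q$ lie in $[0,1]$, so $T\le Ch^{-d}/\tau^2$. Now (11) and (14) give, for every $N$,
$$\mathbb ED_n\le C\{h^{2s}+(\log n)^4h^{-d}/n\}.$$

In both cases, Pinsker's inequality gives $R_n(f)\le\sqrt{2\,\mathbb ED_n}+2\pi_n$. Since $\pi_n\le1/n$, both propositions follow. ∎

### A.5 Proof of Theorem 2

*The rate $a_n$.* We recall the standard argument. Let $K=\lfloor\min(L/2,n^{1/(2s+d)})\rfloor$ and $l=\lfloor L/K\rfloor\ge2$. Take a smooth $\psi$ that vanishes outside $(0,1)^d$, is odd under $u_1\mapsto1-u_1$, and is nonzero in $(0,1)^d$ when $u_1\ne1/2$. For signs $\theta_j$, set
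$$Nf_\theta(y)=1+\gamma\sum_{j\in\{0,\dots,K-1\}^d}\theta_j\,\psi\big((y+\tfrac12)/l-j\big),\qquad\gamma=c\sqrt{K^d/n}.$$
Since $\gamma K^s\le c$, we have $f_\theta\in\mathcal F_s$ for small $c$. Changing one sign produces a Kullback–Leibler divergence of at most $Cc^2/n$, and an $\ell^1$ distance of order $\gamma K^{-d}$ on the corresponding cube. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that when neighbouring $n$-sample laws have bounded divergence, every estimator of $\theta$ errs, in the worst case, on a fixed expected fraction of the signs. Every estimator of $f$ therefore has worst-case risk at least of order $\gamma\asymp a_n$.

This order is attained by the empirical distribution or, by Lemma A.5, by $n^{-1}\sum_iq_h(Y_i,\cdot)$ with $h=n^{-1/(2s+d)}$.

*The lower bound $b_n$.* Let $f_0=1/N$ and $Nf_j(y)=1+\{y_j-(L-1)/2\}/L$ for $j=1,\dots,d$. These belong to $\mathcal F_s$, lie between $1/(2N)$ and $3/(2N)$, and satisfy $\|f_1-f_0\|\ge1/8$. The function $\ell_j$ depends only on $y_j$ and increases by at least $1/(2L)$ at each step. The set in (iii) thus has mass at most $(4z+1/L)^d$, and Theorem 1 applies when $N\ge N_0$. When $N<N_0$, we have $b_n\le\sqrt{N_0}\,a_n$.

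*The upper bound.* Split each axis into $K\le L$ intervals of at most $\lceil L/K\rceil$ points. Let $q(x,\cdot)$ be uniform on the cell containing $x$, let $p_0$ be uniform, and let $w_i=1/(i+1)$. Each $p_i$ is constant on cells, so nothing is rejected and $p_n=\{p_0+\sum_iq(Y_i,\cdot)\}/(n+1)$. The risk is at most $2/n+\sqrt{K^d/n}+C/K$, and the last term is absent when $K=L$. A suitable $K$ gives
$$\sup_{f\in\mathcal F_s}R_n(f)\le C\min\{(N/n)^{1/2},\,n^{-1/(d+2)}\}.$$
This is at most $Ca_n$ if $N\le n^{d/(2s+d)}$, and at most $Cb_n$ if $N\ge n$. If $n/(\log n)^4<N<n$, it is at most $Cb_n(n/N)^{d/(2d+4)}\le C(\log n)^2b_n$.

In the remaining case, $a_n=n^{-s/(2s+d)}$ and Proposition 1 applies. Take $h=\min\{n^{-1/(2s+d)},N^{-1/(d+2)}\}$. Then $h^s\le a_n$, $h^{-d}/n=\max(a_n,b_n)^2$ and $Nh^2/n\le b_n^2$, which completes the proof. ∎

### A.6 Proof of Theorem 3

Code the sample space as $\{-1,1\}^d$. Consider the two members of $\mathcal B_d$ whose first success probabilities are $1/4$ and $3/4$ and whose other coordinates are fair. For small $\epsilon_0$ and large $d$, Lemma A.2 with $\delta=1/2$ gives $W\ge\eta=1/80$.

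Let $a=d^{-1/3}\le1/2$. For $\theta\in\{-1,1\}^d$, put
$$f_\theta(x)=2^{-d}\prod_j(1+a\theta_jx_j)\le\beta:=2^{-d}e^{ad}.$$
There is an absolute constant $C_1$ such that a binomial law with at least $r$ trials and success probability in $[1/2,3/4]$ has point masses at most $C_1/\sqrt r$. Take $r=\lceil16C_1^2/a^2\rceil$, and let $U(x)$ be the Hamming ball of radius $r$. Then $f_\theta(U(x))\le V:=\beta(d+1)^r$, and
$$\log_2(1/V)\ge d-Cd^{2/3}\log d.$$
It suffices to show that $nV>1$.

Suppose otherwise, and apply Lemma A.4 with $\epsilon=\epsilon_0$, $\kappa=1/12$ and $z=1/2$. For small $\epsilon_0$ and large $d$, we have $t(\beta)\le t(V)\le2\epsilon_0+V\le\kappa/(2C_*)$. Hence, for every $\theta$,
$$\mathbb Q_{f_\theta}\{|\log H_{f_\theta}|\le1,\ X'\notin U(X)\}\ge1-6\kappa=1/2.\tag{17}$$
Now draw $\theta$ uniformly. Given $(J,X,X')$, the signs $\sigma_j=\theta_jX_j$ are independent with $\mathbb P(\sigma_j=1)=(1+a)/2$. If $q_J(X',X)=0$, the event in (17) fails. Otherwise,
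$$\log H_{f_\theta}=\log\frac{q_J(X',X)}{q_J(X,X')}-\log\Big(\frac{1+a}{1-a}\Big)\sum_{j:X_j\ne X'_j}\sigma_j.$$
The possible values are at least $4a$ apart, so at most $1+1/(2a)\le1/a$ of them lie in $[-1,1]$. When $X'\notin U(X)$, each has conditional probability at most $C_1/\sqrt r\le a/4$. The average of the left side of (17) over $\theta$ is therefore at most $1/4$, a contradiction. ∎

## References

Agnoletto, D., Rigon, T. and Dunson, D. B. (2025). Nonparametric predictive inference for discrete data via Metropolis-adjusted Dirichlet sequences. arXiv:2507.08629.

Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Annals of Applied Probability* 15.

Berti, P., Dreassi, E., Leisen, F., Pratelli, L. and Rigo, P. (2023). Kernel based Dirichlet sequences. *Bernoulli* 29.

Billera, L. J. and Diaconis, P. (2001). A geometric interpretation of the Metropolis–Hastings algorithm. *Statistical Science* 16.

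Brown, A. and Jones, G. L. (2022). Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.

Burkholder, D. L. (1966). Martingale transforms. *Annals of Mathematical Statistics* 37.

Canale, A. and Dunson, D. B. (2011). Bayesian kernel mixtures for counts. *Journal of the American Statistical Association* 106.

Fong, E., Holmes, C. and Walker, S. G. (2023). Martingale posterior distributions. *Journal of the Royal Statistical Society B* 85.

Frazier, D. T. and Wang, H. (2026). Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455.

Hall, P. and Titterington, D. M. (1987). On smoothing sparse multinomial data. *Australian Journal of Statistics* 29.

Martin, R. and Tokdar, S. T. (2009). Asymptotic properties of predictive recursion: robustness and rate of convergence. *Electronic Journal of Statistics* 3.

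Newton, M. A. (2002). On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A* 64.

Norets, A. and Pelenis, J. (2022). Adaptive Bayesian estimation of discrete-continuous distributions under smoothness and sparsity. *Econometrica* 90.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
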